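\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}^{\pi}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Asymptotic Behavior of Offline Distributional Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Offline DPE}
\institute{}
\maketitle

\begin{abstract}
Non-uniform pessimism in offline Distributional Reinforcement Learning (DRL) is motivated by a theorem of Iwaki and Osogami: each quantile of the empirical Bellman target is asymptotically normal, with variance bounded above and below by multiples of the inverse squared density. We prove the whole theorem in two short paragraphs. The limit needs the classical central limit theorem at one fixed point and the mean and variance of one increment. The lower bound follows from the fact that the atoms generated by a transition lie in an interval of fixed length. Our argument also removes the side condition of the original lower bound and gives an explicit constant.
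\end{abstract}

\section{Introduction}

Distributional Reinforcement Learning (DRL) estimates the law of the return \cite{Bellemare2017}, often through finitely many quantiles \cite{Dabney2018}. When only a fixed dataset is available, some of these quantiles are harder to estimate than others. Iwaki and Osogami \cite{Iwaki2026} therefore replace the constant downward shift of CODAC \cite{Ma2021} by a shift that depends on the quantile level. Their main theorem \cite[Theorem~1]{Iwaki2026} supports this choice with a normal limit for the error of one Bellman update and two-sided bounds on its variance.

The original argument obtains the limit from a mean value expansion, a bound on the jumps of the empirical distribution, and strong consistency of the empirical quantile. It then invokes the central limit theorem (CLT) at a data-dependent point, which requires a further equicontinuity argument that is not supplied. The lower bound on the variance is approached by splitting the atoms into thirds, and an inequality inside an indicator is reversed along the way.

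Rigorous routes to the normal limit are known. The estimator is a conditional Monte Carlo quantile estimator, a class for which Nakayama \cite{Nakayama2014} gives a CLT and a Bahadur representation. The standard direct proof, used for monotone estimating equations by Huber \cite{Huber1964} and for sample quantiles in \cite[Sect.~2.3.3]{Serfling1980}, rewrites an event about the quantile as an event about the distribution function at a moving point. It then needs the Lindeberg or Berry--Esseen theorem, together with continuity of the variance. Ghosh \cite{Ghosh1971} instead bounds the variance of a local increment and uses a separate lemma on convergence in probability to obtain a Bahadur representation, from which normality follows. In DRL, Cheng et al.\ \cite{Cheng2026} use $Z$-estimation to prove a CLT for a different object, the fixed point of the projected empirical operator.

We insert Ghosh's increment estimate directly into the standard inversion. Both ingredients are classical, and used in this way they require neither a triangular-array CLT nor a Bahadur representation. Consistency, the jump bound, and the mean value expansion are also unnecessary. Our own ingredient is the lower bound on the variance, where one observation about the support of a sample replaces the splitting into thirds. The result is a complete proof of the theorem under fewer hypotheses, given in Appendix~\ref{ss:main}.

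We then show that the theorem remains true for bounded rewards. For completeness, we also give short proofs of the other two theorems of \cite{Iwaki2026}, correcting one clause of the concentration bound. The main proof uses none of this additional material.

\section{Preliminary}

\subsection{Distributional Reinforcement Learning}

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $\gamma\in(0,1)$ a discount factor, and $\pi$ a policy. Taking action $a$ in state $s$ produces a reward $R\sim\mathcal R(s,a)$ and, independently, a state $S'\sim\mathcal P(\cdot|s,a)$. The next action is $A'\sim\pi(\cdot|S')$. For a family $\eta=(\eta(s,a))_{s,a}$ of laws on $\mathbb R$, the Bellman target $\T\eta(s,a)$ is the law of $R+\gamma U$, where $U\sim\eta(S',A')$ given $(R,S',A')$. A predictor $Z_\theta$ with $M$ atoms defines the family
\[
\eta_\theta(s,a)=\frac1M\sum_{m=1}^M\delta_{Z_\theta(s,a,m)}.
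\]

For a cumulative distribution function (CDF) $H$ and $\tau\in(0,1)$, put $H^{-1}(\tau)=\inf\{x:H(x)\ge\tau\}$. Monotonicity and right-continuity give
\begin{equation}
H^{-1}(\tau)\le x\quad\Longleftrightarrow\quad\tau\le H(x).
\label{eq:inv}
\end{equation}

\subsection{Offline Reinforcement Learning}

A dataset $\mathcal D$ of i.i.d.\ transitions contains $N(s,a)$ transitions from the pair $(s,a)$. We condition on these counts, so that the transitions from $(s,a)$ are independent copies $(R_i,S_i')$ of $(R,S')$. As in \cite{Iwaki2026}, $\pi$ and $\theta$ are fixed. A single transition generates the CDF
\begin{equation}
\tilde F_{\theta,\pi}(x|r,s')
=\sum_{a'\in\mathcal A}\frac{\pi(a'|s')}{M}\sum_{m=1}^M
\ind\{r+\gamma Z_\theta(s',a',m)\le x\}.
\label{eq:sample}
\end{equation}
We suppress $(s,a)$ and write $n=N(s,a)$, $G=\tilde F_{\theta,\pi}(\cdot|R,S')$, and $G_i=\tilde F_{\theta,\pi}(\cdot|R_i,S_i')$. The true and empirical Bellman targets then have the CDFs
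\[
F(x)=F_{\T\eta_\theta(s,a)}(x)=\E[G(x)],
\qquad
\hat F(x)=F_{\T_{\mathcal D}\eta_\theta(s,a)}(x)=\frac1n\sum_{i=1}^nG_i(x).
\]
For a fixed $\tau\in(0,1)$, their quantiles are $z_\tau=F^{-1}(\tau)$ and $\hat z_\tau=\hat F^{-1}(\tau)$.

\section{Distributional Evaluation and Its Distortion}

\subsection{Analysis of the Empirical Bellman Target}

We state the results here and prove them in Appendix~\ref{s:proofs}. The assumptions are those of \cite{Iwaki2026}, with smoothness weakened to differentiability.

\begin{assumption}\label{as:diff}
For each $(s,a)$, the CDF $F$ has a derivative $f$ on $\mathbb R$.
\end{assumption}

\begin{assumption}\label{as:pos}
For each $(s,a)$, the derivative $f$ is positive.
\end{assumption}

\begin{theorem}[Asymptotic Behavior of the Empirical Quantile]\label{th:main}
Under Assumptions~\ref{as:diff} and~\ref{as:pos}, as $N(s,a)\to\infty$,
\begin{equation}
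\sqrt{N(s,a)}\,(\hat z_\tau-z_\tau)\xrightarrow{d}
\mathcal N\bigl(0,\tilde\sigma_\tau^2\bigr),
\qquad
\tilde\sigma_\tau^2=\frac{\Var[\tilde F_{\theta,\pi}(z_\tau|R,S')]}{f(z_\tau)^2}.
\label{eq:clt}
\end{equation}
The variance satisfies
\begin{equation}
\frac{\varepsilon}{f(z_\tau)^2}\le\tilde\sigma_\tau^2\le\frac{\tau(1-\tau)}{f(z_\tau)^2}
\label{eq:var}
\end{equation}
with $\varepsilon=\tau^2\bigl(1-F(z_\tau+\ell)\bigr)>0$, where $\ell=\gamma(\max Z_\theta-\min Z_\theta)$ and the extrema range over all states, actions, and atoms.
\end{theorem}

This contains \cite[Theorem~1]{Iwaki2026}, which asserts that some $\varepsilon>0$ exists under the additional condition
\begin{equation}
\Prob(R\ge z_\tau-\gamma\overline z)>0
\quad\text{and}\quad
\Prob(R<z_\tau-\gamma\underline z)>0,
\label{eq:side}
\end{equation}
where $\overline z=\max_{s,a,\,m\le2M/3}Z_\theta(s,a,m)$ and $\underline z=\min_{s,a,\,m>M/3}Z_\theta(s,a,m)$.

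Bounded rewards are also mentioned in \cite{Iwaki2026}, and for them $f$ cannot be positive on all of $\mathbb R$. The next proposition covers this case, again without \eqref{eq:side}.

\begin{proposition}[Positivity at a Single Point]\label{pp:local}
Let Assumption~\ref{as:diff} hold and let $f(z_\tau)>0$. Then \eqref{eq:clt} holds, and \eqref{eq:var} holds for some $\varepsilon>0$.
\end{proposition}

Condition \eqref{eq:side} cannot by itself give a positive variance. Take one state, one action, $R$ uniform on $[0,1]$, $M=5$, and $\gamma Z_\theta(s,a,m)=m-1$. The Bellman target is uniform on $[0,5]$. At $\tau=2/5$ we have $z_\tau=2$, and both probabilities in \eqref{eq:side} equal one. Yet $G(2)=2/5$ almost surely, so the variance is zero. Here Assumption~\ref{as:diff} fails only at the endpoints $0$ and $5$.

The inversion \eqref{eq:inv} also gives the finite-sample bound. For $\delta\in(0,1)$, put
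\[
\lambda=\sqrt{\frac{1}{2N(s,a)}\log\frac{2|\mathcal S||\mathcal A|}{\delta}},
\qquad
\Delta(x)=\frac{\lambda}{f(x)}.
\]

\begin{theorem}[Point-wise Concentration of the Empirical Quantile]\label{th:conc}
Suppose that Assumptions~\ref{as:diff} and~\ref{as:pos} hold and that all counts are positive. With probability at least $1-\delta$, the following hold for every $(s,a)$.
\begin{enumerate}
\item[(i)] $|\hat z_\tau-z_\tau|<\Delta(\bar z_\tau)$ for some $\bar z_\tau$ between $z_\tau$ and $\hat z_\tau$ with $|F(\bar z_\tau)-\tau|<\lambda$.
\item[(ii)] $|\hat z_\tau-z_\tau|<2\Delta(z_\tau)$ if $f$ is $\alpha$-Lipschitz and $N(s,a)\ge\frac{2\alpha^2}{f(z_\tau)^4}\log\frac{2|\mathcal S||\mathcal A|}{\delta}$.
\end{enumerate}
\end{theorem}

Part (ii) is the second bound of \cite[Theorem~2]{Iwaki2026}. The first bound there places $\bar z_\tau$ within $\Delta(z_\tau)$ of $z_\tau$, which is not possible in general. To see this, take $|\mathcal S|=|\mathcal A|=M=n=1$, $Z_\theta=0$, $\tau=1/2$, and $\delta=2e^{-2}$, so that $\lambda=1$. Give $R$ a smooth, positive, even density with $f(0)=1$, with $f\ge1/10$ on $[-1,1]$, and with mass $1/2$ outside $[-10,10]$. That placement would imply $\Prob(|R|<10)\ge1-\delta>1/2$, which is false.

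\subsection{Fixed Point under Distortion}

Given a real function $\phi(s,a,\tau)$, the distortion operator $\mathcal Q_\phi$ of \cite{Iwaki2026} subtracts $\phi$ from the quantiles. Write $q_\eta(s,a,\tau)$ for the $\tau$-quantile of $\eta(s,a)$. A fixed point of $\mathcal Q_\phi\T$ is thus a family $\underline\eta$ with $q_{\underline\eta}=q_{\T\underline\eta}-\phi$. The following is \cite[Theorem~3]{Iwaki2026}.

\begin{theorem}[Location of the Distorted Fixed Point]\label{th:fix}
If $\eta$ is a fixed point of $\T$ and $\underline\eta$ is a fixed point of $\mathcal Q_\phi\T$, then, at every $(s,a,\tau)$,
\[
q_\eta-\phi-\frac{\gamma}{1-\gamma}\sup\phi
\;\le\;q_{\underline\eta}\;\le\;
q_\eta-\phi-\frac{\gamma}{1-\gamma}\inf\phi.
\]
\end{theorem}

\section{Conclusion}

The asymptotic theorem for offline distributional evaluation rests on two properties of the random CDF generated by one transition. It is monotone with values in $[0,1]$, which gives the normal limit and the upper bound on the variance. It rises from $0$ to $1$ within an interval of fixed length, which gives the lower bound. The number, order, and weights of the atoms play no role.

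\appendix
\section{Proofs}\label{s:proofs}

We abbreviate $z=z_\tau$ and $\hat z=\hat z_\tau$, and put $Y=G(z)$ and $V=\Var[Y]$. Since $F$ is continuous, $\E[Y]=F(z)=\tau$.

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:main}

\begin{proof}
\emph{Variance.} Since $Y^2\le Y$, we have $V\le\tau-\tau^2$. By \eqref{eq:sample}, all atoms of $G$ lie in an interval of length $\ell$, so $Y>0$ forces $G(z+\ell)=1$. Hence $\Prob(Y>0)\le F(z+\ell)$, and
\[
V=\E[(Y-\tau)^2]\ge\tau^2\,\Prob(Y=0)\ge\tau^2\bigl(1-F(z+\ell)\bigr)=\varepsilon.
\]
This is positive because $F$ is strictly increasing. Dividing by $f(z)^2$ gives \eqref{eq:var}.

\emph{Limit.} Fix $t\in\mathbb R$, let $x_n=z+t/\sqrt n$, and put
\[
A_n=\sqrt n\,\bigl(\tau-\hat F(z)\bigr),
\qquad
B_n=\sqrt n\,\bigl(\hat F(x_n)-\hat F(z)\bigr).
\]
The classical CLT for the i.i.d.\ variables $G_i(z)$ gives $A_n\xrightarrow{d}\mathcal N(0,V)$. The increment $D=G(x_n)-G(z)$ lies in $[0,1]$ if $t\ge0$ and in $[-1,0]$ if $t<0$. Therefore
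\begin{align*}
\E[B_n]&=\sqrt n\,\bigl(F(x_n)-F(z)\bigr)\to tf(z),\\
\Var[B_n]&=\Var[D]\le\E|D|=|F(x_n)-F(z)|\to0,
\end{align*}
so $B_n\to tf(z)$ in probability. By \eqref{eq:inv} and Slutsky's lemma,
\[
\Prob\bigl(\sqrt n(\hat z-z)\le t\bigr)
=\Prob\bigl(\tau\le\hat F(x_n)\bigr)
=\Prob(A_n-B_n\le0)
\to\Phi\bigl(tf(z)/\sqrt V\bigr),
\]
where $\Phi$ is the standard normal CDF. This is \eqref{eq:clt}. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{pp:local}}

\begin{proof}
The preceding proof used Assumption~\ref{as:pos} only to obtain $f(z)>0$ and $V>0$. It therefore suffices to show that $V=0$ implies $f(z)=0$.

Let $W=\gamma Z_\theta(S',A',J)$, where $J$ is an independent uniform index in $\{1,\dots,M\}$, and let $H$ be the CDF of $W$. Then $W$ is finitely supported and independent of $R$, and $F$ is the CDF of $R+W$. Let $w$ be the smallest atom of $W$, let $p>0$ be its mass, and let $v$ be the smallest atom with $H(v)>\tau$.

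If $V=0$, then $H(z-R)=\E[Y|R]=\tau$, and so $R>z-v$ almost surely. Thus $F$ vanishes at $c=z-v+w$, and $f(c)=0$ because $c$ minimizes $F$. Since $H(x)\le\tau+\ind\{x\ge v\}$ for all $x$, we have for $h>0$
\[
F(z+h)-\tau=\E[H(z+h-R)]-\tau
\le\Prob(R\le z-v+h)\le\frac{F(c+h)}{p}.
\]
The last step intersects the event $\{R\le z-v+h\}$ with the independent event $\{W=w\}$. Dividing by $h$ and letting $h\downarrow0$ gives $f(z)\le f(c)/p=0$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:conc}}

\begin{proof}
We use inversion as in \cite{Iwaki2026,Kolla2019}, but bound $F(\hat z)$ first. Hoeffding's inequality \cite{Hoeffding1963} states that an average of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $\lambda$ in a given direction with probability at most $e^{-2n\lambda^2}$. For our $\lambda$, this equals $\delta/(2|\mathcal S||\mathcal A|)$.

Define $x_\pm$ by $F(x_\pm)=\tau\pm\lambda$. If either level lies outside $(0,1)$, the corresponding event below is empty and is omitted. By \eqref{eq:inv},
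\begin{align*}
F(\hat z)\le\tau-\lambda&\;\Longrightarrow\;\hat F(x_-)\ge\tau=F(x_-)+\lambda,\\
F(\hat z)\ge\tau+\lambda&\;\Longrightarrow\;\lim_{x\uparrow x_+}\hat F(x)\le\tau=F(x_+)-\lambda.
\end{align*}
The left limit is also an average of independent $[0,1]$-valued variables, and its mean is $F(x_+)$ by continuity. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, we have $|F(\hat z)-\tau|<\lambda$ for every $(s,a)$. On this event the mean value theorem gives (i).

The condition on $N(s,a)$ in (ii) says that $2\alpha\lambda\le f(z)^2$. With $h=2\lambda/f(z)$, the Lipschitz property gives
\[
|F(z\pm h)-\tau|\ge hf(z)-\frac{\alpha h^2}{2}
=2\lambda-\frac{2\alpha\lambda^2}{f(z)^2}\ge\lambda.
\]
Since $F$ is monotone, $|\hat z-z|<h$ on the same event. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:fix}}

\begin{proof}
We apply the usual comparison argument of dynamic programming. It rests on two properties that are also used in \cite{Iwaki2026} and are immediate from the form $R+\gamma U$. First, $\T$ preserves the stochastic order $q_\mu\le q_\nu$. Second, translating $\mu$ by a constant $c$ translates $\T\mu$ by $\gamma c$.

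We also need that $(\T)^k\mu\to\eta$ weakly for every family $\mu$. Indeed, $(\T)^k\mu(s,a)$ is the law of $X_k+\gamma^kU_k$, where $X_k$ is the discounted sum of the first $k$ rewards and $U_k$ is drawn from a mixture of the finitely many laws in $\mu$. Hence $\gamma^kU_k\to0$ in probability. The case $\mu=\eta$ shows that $X_k\xrightarrow{d}\eta(s,a)$, and the general case follows.

The lower bound is vacuous unless $\sup\phi<\infty$. In that case, let $\mu$ be $\underline\eta$ translated by $c=\sup\phi/(1-\gamma)$. Then
\[
q_{\T\mu}=q_{\underline\eta}+\phi+\gamma c\le q_{\underline\eta}+c=q_\mu.
\]
By monotonicity, $q_{(\T)^k\mu}\le q_{\T\mu}$ for all $k\ge1$. Stochastic order is preserved under weak limits, so $q_\eta\le q_{\underline\eta}+\phi+\gamma c$, which is the lower bound. Taking $c=\inf\phi/(1-\gamma)$, when this is finite, reverses every inequality and gives the upper bound. \qed
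\end{proof}

\end{document}
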